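# Rank Recovery in Distributed Reduced Rank Regression: The Signal–Communication Tradeoff with Many Machines

Claude

*Autonomous unpublished manuscript*

**Abstract** We study exact recovery of the rank of a $p\times q$ coefficient matrix from $n$ observations held by $L$ machines. The machines send $B\ge1$ bits each on average, in any number of rounds. Suppose the rank is at most $r$ and the nonzero singular values lie in $[\sigma,1]$. For Gaussian covariates, independent noise coordinates and local samples of size at least about $p+q$, we show that the threshold for recovery with many machines is, up to logarithmic factors,
$$n\sigma^2\asymp\sqrt{pq}+\sqrt{rpq(p+q)/B}+rpq/B .$$
A polynomial-time procedure attains it for every $L$, with no moment condition on the noise. The lower bound covers all interactive protocols when $L$ exceeds a fixed polynomial in $B(p+q)$. It holds for noise whose log-density has a bounded second derivative, such as Gaussian or Cauchy noise. We also prove that, when $\sigma^2\le pq/r$, finding the rank from fully adaptive linear measurements with standard Gaussian noise takes $rpq/\sigma^2$ measurements, up to logarithmic factors.

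**Keywords** Reduced rank regression, Rank recovery, Communication lower bound, Heavy-tailed noise, Adaptive sensing

**MSC(2020)** 62H12, 62C20, 68Q11

## 1 Introduction

In reduced rank regression we observe $n$ independent and identically distributed pairs $(X_i,Y_i)\in\mathbb R^p\times\mathbb R^q$ with
$$Y_i=\Theta^TX_i+\varepsilon_i,\tag{1.1}$$
where $\Theta$ has low rank. The rank is the number of latent factors that link the predictors to the responses. Chen, Liu and Mao (2022) showed that it can be recovered when the noise has no moments and the sample is divided among $L$ machines with $m=n/L$ observations each. Their guarantee requires the smallest nonzero singular value $\sigma$ to satisfy $n\sigma^2\gtrsim(p+q)\log n$. Every machine sends about $pq$ real numbers in each round.

This leaves open how much signal and how much communication rank recovery actually needs. The output is a single integer, so lower bounds for estimating $\Theta$ do not apply. We show that, for ranks at most $r$ and a budget of $B$ bits per machine, the critical value of $n\sigma^2$ is
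$$s^*(B)=\sqrt{pq}+\sqrt{\frac{rpq(p+q)}{B}}+\frac{rpq}{B},\tag{1.2}$$
up to logarithmic factors. The conditions are given in Section 4. They include Gaussian covariates, independent noise coordinates and $\|\Theta\|\le1$. The lower bound also needs smooth noise and polynomially many machines. There is no restriction on the rank, the ratio $p/q$ or the number of rounds. For $p\ge q$ there are three regimes:

| Budget | Critical order of $n\sigma^2$ |
|---|---|
| $B\ge rp$ | $\sqrt{pq}$ |
| $rq\le B\le rp$ | $p\sqrt{rq/B}$ |
| $1\le B\le rq$ | $rpq/B$ |

At the signal level of Chen, Liu and Mao, about $r\min(p,q)$ bits per machine are therefore necessary and sufficient. With about $r\max(p,q)$ bits, the rank can be recovered down to the detection limit $\sqrt{pq}$ of the pooled sample. Reaching that limit takes essentially as many bits as $\Theta$ has free parameters.

The main difficulty is the factor $r$ in the lower bound. Detecting one extra component is cheap when the other components are known, so the proof must use the fact that all of them are unknown. It has three steps.

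1. We simulate an arbitrary protocol by an experiment whose log-likelihood is quadratic.
2. We reveal the few components of $\Theta$ that account for the heavily measured row and column directions.
3. In the remaining directions, we add or remove one unit of rank along a path that preserves low-order spectral moments. A trace-norm envelope of the log-likelihood keeps the posterior under control along this path.

### 1.1 Notations

We write $d_j(A)$ for the $j$-th largest singular value of $A$. The spectral, Frobenius and trace norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$. The Euclidean norm is $|x|$, and $\langle A,A'\rangle=\operatorname{tr}A^TA'$. For a random matrix, $\|A\|_{(j)}=(E\|A\|^j)^{1/j}$. For $1\le r\le\min(p,q)$, the class $\mathcal M(r,\sigma,\bar\sigma)$ consists of the $p\times q$ matrices of rank at most $r$ whose nonzero singular values lie in $[\sigma,\bar\sigma]$. Positive constants $c,C$ may change between occurrences and depend only on the constants in the stated conditions.

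A *$B$-bit protocol* lets the machines write at most $LB$ bits in total on a public board. They may speak in any adaptive order and use public and private randomness. The output is a function of the board and the public randomness.

## 2 Related Work

Rank selection with pooled data was studied by Bunea, She and Wegkamp (2011). The scale $(pq)^{1/4}$ for rectangular matrices appears in Cai and Zhang (2018). For distributed mean estimation, Braverman et al. (2016) proved interactive lower bounds. Barnes, Han and Özgür (2020) bounded the trace of the Fisher information by the number of bits, an idea that we use. When $q=r=1$, formula (1.2) agrees with the many-machine, public-coin testing rate of Szabó, Vuursteen and van Zanten (2023).

The communication cost of matrix rank has mostly been studied for worst-case inputs. Sherstov and Storozhenko (2024) treat finite fields, and Wang (2026) treats singularity of integer matrices. Zhang, Wainwright and Jordan (2015) count the large eigenvalues of a real matrix to within $\sqrt r$ using nearly linear communication. They ask about finer accuracy and about the dependence on the number of machines. These results do not give signal thresholds for independent samples.

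For linear measurements, Balcan et al. (2019) prove lower bounds for non-adaptive rank testing. Kacham and Woodruff (2023) bound the number of adaptive rounds needed for matrix recovery. Corollary 4.4 below bounds the number of measurements when rounds are unlimited. It is a counterpart for matrix rank of the sparse-vector result of Arias-Castro, Candès and Davenport (2013).

Our proof borrows three further ideas. Comparing three distributions follows Chakrabarti and Regev (2012). Splitting off one Gaussian component per query follows the Wishart reduction of Braverman et al. (2020). Chebyshev nodes were used to match spectral moments by Kong and Valiant (2017).

## 3 Proposed Method

### 3.1 Pooled Robust Rank Estimator

Pair the observations within each machine, and let $(\tilde X,\tilde Y)$ be the difference within a pair. Differencing removes any intercept and makes the noise symmetric. If $X_i\sim N(0,\Sigma)$, Stein's identity gives
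$$A:=E\{\tilde X\tanh(\tilde Y)^T\}=2\Sigma\,\Theta\,\operatorname{diag}\big(E\operatorname{sech}^2\tilde Y_j\big),\tag{3.1}$$
where $\tanh$ acts coordinatewise. The bounded transformation of the response thus preserves the rank.

Split the pairs on each machine into two halves. Let $\hat A_1,\hat A_2$ be the corresponding sample versions of $A$. We transpose $A$ and its estimates if necessary, so that $p\ge q$. The rank is estimated by counting the large singular values of $\hat A_1^T\hat A_2$. Using independent halves removes the bias that the unknown noise would create in a Gram matrix.

### 3.2 Distributed Robust Rank Estimator

To meet the budget, we project the longer side to dimension $p'$ and use $L'$ machines. With $\tilde B=B/\log^3n$, set
$$p'=\min\{p,\max(C_0q,\lfloor c_0\tilde B/r\rfloor)\},\qquad L'=\min\{L,\max(1,\lfloor c_0L\tilde B/(rp')\rfloor)\}.$$
Here $C_0$ is a large integer and $c_0$ is small. Put $n'=mL'$. The singular values are counted by randomized subspace iteration (Halko, Martinsson and Tropp, 2011).

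**Algorithm 1** (Distributed robust rank estimator)

1. Publicly draw a uniformly random $O\in\mathbb R^{p'\times p}$ with orthonormal rows and a standard Gaussian $\Omega\in\mathbb R^{q\times C_0r}$.
2. Let $\hat A_1,\hat A_2$ be based on the first $L'$ machines. Define $\Gamma=(O\hat A_1)^T(O\hat A_2)$, $\mu=C_0\sqrt{p'q}/n'$ and $T=\lceil C_0\log 2q\rceil$.
3. Compute $Z=(\Gamma^T\Gamma/\mu^2)^T\Omega$ by $4T$ successive multiplications. In each one, every participating machine posts its local product, rounded to $O(T\log n)$ bits per entry.
4. Output the number $\hat r$ of singular values of $Z$ that exceed one.

If $L'=1$, the first machine does the whole computation and posts only the answer.

## 4 Theoretical Properties

We use the following conditions.

**(C1)** The coordinates of $\varepsilon_i$ are independent of each other and of $X_i$, and $\Pr(|\varepsilon_{1j}-\varepsilon_{2j}|\le1)\ge c$ for every $j$.

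**(C2)** $X_i\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[c_1,c_2]\subset(0,\infty)$.

**(C3)** $m\ge p+q+2\log(100L)$.

**(C4)** The noise coordinates have a common positive density $f$ with $|(\log f)''|\le C_f$.

Condition (C1) requires neither moments nor symmetry. The noise need not be centered, so it absorbs any intercept, and the rank we recover is that of the slope matrix. Condition (C2) is stronger than the sub-Gaussian design of Chen, Liu and Mao. Condition (C4) is used only for the lower bound. It holds for the Gaussian, Cauchy, Student and logistic laws.

**Theorem 4.1.** *Assume (C1)–(C3) and $LB\ge\lceil\log_2(r+1)\rceil$. If $n\sigma^2\ge C\,s^*(B/\log^3n)$, then Algorithm 1 is a $B$-bit protocol with $\Pr(\hat r=\operatorname{rank}\Theta)\ge0.9$ for all $\Theta\in\mathcal M(r,\sigma,1)$.*

The next theorem is our main result. It holds even when $f$ and $\Sigma$ are known.

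**Theorem 4.2.** *Assume (C1)–(C4), $B\ge1$ and $L\ge C\{B(p+q)\}^{13}$. If some $B$-bit protocol has $\Pr(\hat r=\operatorname{rank}\Theta)\ge0.9$ for all $\Theta\in\mathcal M(r,\sigma,1)$, then*
$$n\sigma^2\ge c\,s^*(B)/\log^7(p+q).$$

Some condition on $L$ is needed, because one machine can find the rank alone once $m\sigma^2\gtrsim\sqrt{pq}$. We have not optimized the exponent 13.

Theorem 4.2 rests on a more general statement. Call a family of probability measures $(Q_\Theta)_{\Theta\in\mathbb R^{p\times q}}$ a *quadratic experiment* if
$$\log\frac{dQ_\Theta}{dQ_0}=\langle S,\Theta\rangle-\tfrac12\langle\Theta,H\Theta\rangle.\tag{4.1}$$
Here $S$ is a matrix and $H$ is a positive semidefinite operator on $\mathbb R^{p\times q}$. Both may depend on the data in any way.

**Theorem 4.3.** *There are absolute constants $c,C$ with the following property. Suppose a quadratic experiment has $\operatorname{tr}H\le B$ almost surely. Suppose some estimator equals $\operatorname{rank}\Theta$ with probability at least $0.7$ for all $\Theta\in\mathcal M(r,\sqrt s,C\sqrt s\log(p+q))$. Then*
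$$s\ge \frac{c\,rpq}{B\log^7(p+q)}.$$
*If also $H\preceq I$ almost surely, then $s\ge c\,s^*(B)/\log^7(p+q)$.*

**Corollary 4.4.** *Consider measurements $\langle A_j,\Theta\rangle+z_j$ with independent $z_j\sim N(0,1)$. Each $A_j$ has $\|A_j\|_F\le1$ and may depend on all earlier outcomes. Let $\sigma^2\le pq/r$. The least number of measurements that recovers the rank on $\mathcal M(r,\sigma,\infty)$ with probability $0.9$ lies between $c\,rpq/\{\sigma^2\log^7(p+q)\}$ and $C\,rpq/\sigma^2$. A non-adaptive design attains the upper bound.*

**Corollary 4.5.** *Assume (C1), (C2) and (C4). Suppose an algorithm reads the sample sequentially, and that its number of passes times its bits of memory is at most $B$, where $B\ge1$. If $n\ge C\{B(p+q)\}^{14}$ and it recovers the rank on $\mathcal M(r,\sigma,1)$ with probability $0.9$, then $n\sigma^2\ge c\,s^*(B)/\log^7(p+q)$.*

## 5 Conclusion

Under (C1)–(C4) and with polynomially many machines, (1.2) is the threshold for rank recovery on $\mathcal M(r,\sigma,1)$, up to logarithmic factors. We have not determined those factors. Nor have we determined the threshold for few machines, where nonlinear local statistics can help.

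## Appendix: Proofs

We use the standard net, Bernstein and random projection bounds in Vershynin (2018). We also use that the singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt a\pm(\sqrt b+x)$, each side failing with probability at most $e^{-x^2/2}$. In Sections A.1–A.4 we assume $p\ge q$, transposing if necessary.

### A.1 Proof of Theorem 4.1

Let $r^*=\operatorname{rank}\Theta$. By (C1), (C2) and $\|\Theta\|\le1$, the diagonal factors in (3.1) lie in $[c,1]$. Hence $A$ has rank $r^*$ and $d_{r^*}(A)\ge c\sigma$. Either $p'=p$ or $p'\ge C_0r$, so $d_{r^*}(OA)\ge c\sigma\sqrt{p'/p}$ with probability $0.99$.

Given $\tilde X$, the coordinates of $\tanh\tilde Y$ are independent and bounded. Their conditional mean is an odd Lipschitz function of the Gaussian vector $\tilde X$. So $\tanh\tilde Y$ is a sub-Gaussian vector. Put $E_a=O(\hat A_a-A)$. For a fixed projection $\Pi$ of rank $j$, Bernstein's inequality and a net give, with probability $0.999$,
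$$\|\Pi E_a\|\le C\sqrt{(j+q)/n'}.\tag{A.1}$$

Let $\Pi$ project onto the column space of $OA$. Then
$$\Gamma=(OA+\Pi E_1)^T(OA+\Pi E_2)+E_1^T(I-\Pi)E_2 .$$
The first term has rank at most $r^*$. Its $r^*$-th singular value is at least $\{d_{r^*}(OA)-C\sqrt{q/n'}\}_+^2$. For the second term, condition on $E_1$ and apply (A.1) to $E_2$ and the column space of $(I-\Pi)E_1$. This bounds its norm by $C\|E_1\|\sqrt{q/n'}\le\mu/2$. Therefore
$$d_{r^*}(\Gamma)\ge2\mu,\qquad d_{r^*+1}(\Gamma)\le\mu/2,\qquad\text{provided } n'\sigma^2\ge Cp\sqrt{q/p'}.$$

We check the proviso. If $p'\le c_0\tilde B/r$, then $n'=n$ and $p'\ge c\min(p,\tilde B/r)$. Otherwise $q\le p'\le C_0q$ and $n'\ge cn\tilde B/(rq)$. In both cases the proviso follows from $n\sigma^2\ge Cs^*(\tilde B)$.

With probability $0.99$, $\|\Omega\|\le3\sqrt{C_0q}$, and the projection of $\Omega$ onto the top $r^*$ right singular vectors of $\Gamma$ has $r^*$ singular values at least one. Then $d_{r^*}(Z)\ge4$ and $d_{r^*+1}(Z)\le4^{-T}\|\Omega\|\le1/4$.

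With probability $0.99$, every local factor has norm at most $n^C$. Then $O(T\log n)$ bits per entry keep the final rounding error below $1/4$. The protocol aborts on overflow or if $\hat r>r$. For $L'\ge2$ it sends at most $CL'rp'T^2\log n\le LB$ bits. For $L'=1$ it sends $\lceil\log_2(r+1)\rceil$ bits. ∎

### A.2 Three lemmas

For a positive semidefinite operator $H$ and a Gaussian matrix $G\sim N(0,H)$, write $H_c=EG^TG$ and $H_r=EGG^T$. Both have trace $\operatorname{tr}H$.

**Lemma A.1.** *Let $G\sim N(0,H)$.*

*(a) For $j\ge1$, $\|G\|_{(j)}^2\le C\{j+\log(p+q)\}\max(\|H_c\|,\|H_r\|)$.*

*(b) Suppose $H\preceq(2\tau/q)I$ and $a^2\ge\max(\tau,\|H_c\|)$. For $1\le j\le q$ and any fixed projection $\Pi$ of rank at most $q$,*
$$\|\Pi G\|_{(j)}\le C\sqrt\tau,\qquad\|G^TG-H_c\|_{(j)}\le Ca\sqrt\tau,\qquad\|G\|_{(j)}\le Ca.$$

*Proof.* For (a), integrate the bound $\Pr(\|G\|\ge x)\le(p+q)\exp\{-x^2/(2\max(\|H_c\|,\|H_r\|))\}$ of Tropp (2015, Theorem 4.1.1).

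For (b), fix unit vectors $u,v$. The variance of $u^TGv$ is at most $2\tau/q$. The covariance of $Gv$ has norm at most $2\tau/q$ and trace at most $a^2$. So $|Gv|^2$ is within $C(a\sqrt{\tau x/q}+\tau x/q)$ of its mean with probability $1-2e^{-x}$. Nets of size $e^{Cq}$ give the first two bounds, and the second implies the third. ∎

**Lemma A.2.** *In a quadratic experiment with bounded $\operatorname{tr}H$, the score $M=S-H\Theta$ satisfies $E_\Theta(M\otimes M)=E_\Theta H$. If $H\preceq hI$, then*
$$E_\Theta\|M^TM-H_c\|_F^2\le4hq\,E_\Theta\operatorname{tr}H .$$

*Proof.* Draw $G\sim N(0,H)$ given the data. Since $Q_{\Theta+\delta}$ has mass one,
$$1=E_\Theta e^{\langle M,\delta\rangle-\langle\delta,H\delta\rangle/2}=Ee^{\langle M+\mathrm iG,\delta\rangle}\quad\text{for all }\delta .$$
As $H$ is bounded, $M$ has all exponential moments and we may differentiate. All moments of positive degree of $M+\mathrm iG$ therefore vanish. Degree two gives the first claim. The real part of $E\operatorname{tr}[\{(M+\mathrm iG)^T(M+\mathrm iG)\}^2]=0$ gives
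$$E\|M^TM-G^TG\|_F^2=E\|M^TG+G^TM\|_F^2\le4hq\,E\|M\|_F^2 .$$
Now apply Jensen's inequality in $G$. ∎

Set $N=\lceil\log2q\rceil$ and
$$t_i(\phi)=\sin^2\frac{\phi+\pi i}{N},\qquad0\le i<N,\quad0\le\phi\le\pi/2 .$$
Expanding in complex exponentials shows that $\sum_it_i(\phi)^j$ does not depend on $\phi$ for $j<N$. Also $t_0(0)=0$, while every other $t_i(0)$ and every $t_i(\pi/2)$ is at least $N^{-2}$.

Let $u_i,v_i$, $0\le i<2N$, be independent standard Gaussian vectors in subspaces $\mathcal U\subset\mathbb R^p$ and $\mathcal V\subset\mathbb R^q$. Put
$$\theta=\sum_{i<2N}\sqrt{t_i}\,u_iv_i^T,\tag{A.2}$$
where $t_i=t_i(\phi)$ for $i<N$ and the other $t_i\in[0,1]$ are fixed. Let $\partial$ be the matrix of partial derivatives on $\mathcal U\otimes\mathcal V$, and let $\mathcal D=\partial^T\partial$. Thus $\mathcal D^je^{\langle W,\theta\rangle}=(W^TW)^je^{\langle W,\theta\rangle}$.

**Lemma A.3.** *Let $\varphi(\theta)$ and $\omega(v_0,\dots,v_{2N-1})\ge0$ be smooth, with growth that permits Gaussian integration by parts. Then*
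$$\Big|\frac{d}{d\phi}E(\omega\varphi)\Big|\le\max_iE\Big\{\omega|v_i|^2\|\mathcal D^N\varphi\|+\sum_{j=1}^{N-1}|\nabla_{v_i}\omega|\,|v_i|\,\|\mathcal D^j\varphi\|\Big\}.$$

*Proof.* Put $m_{ij}=E\{\omega\,v_i^T(\mathcal D^j\varphi)v_i\}$. Integration by parts in $u_i$ gives $\partial_{t_i}E(\omega\varphi)=m_{i1}/2$. Integration by parts in $v_i$ and then in $u_i$ gives
$$m_{ij}=E(\omega\operatorname{tr}\mathcal D^j\varphi)+E\{(\nabla_{v_i}\omega)^T(\mathcal D^j\varphi)v_i\}+t_i\,m_{i,j+1}.$$
Iterate this for $j=1,\dots,N-1$. The trace terms do not depend on $i$, so they cancel because $\sum_it_i'\,t_i^{j-1}=0$. Finally, use $t_i\le1$ and $\sum_i|t_i'|\le1$. ∎

### A.3 Changing the rank without losing likelihood

Let $\eta=c_*/N$, where $c_*$ is a small absolute constant, and let $q$ exceed a large absolute constant. On $\mathcal U\otimes\mathcal V$ consider
$$\ell(\theta)=\langle W_0,\theta\rangle-\tfrac12\langle\theta,K\theta\rangle,\qquad W=\nabla\ell(\theta)=W_0-K\theta,$$
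with $K\succeq0$. For $\theta$ as in (A.2), put $\psi(\phi)=Ee^{\ell(\theta)}$. Fix $\phi_0\in\{0,\pi/2\}$ with $\psi(\phi_0)<\infty$. Call an event *likely* if it has probability at least $0.99$ under the Gaussian law at $\phi_0$ reweighted by $e^\ell$.

**Proposition A.4.** *We have $\psi(\phi)\ge0.98\,\psi(\phi_0)$ for all $\phi$ in each of the following cases.*

*(I) $\max(\|K_c\|,\|K_r\|)\le\eta^2/\log(p+q)$, and it is likely that $\|W\|\le\eta$.*

*(II) $K\preceq(2\tau/q)I$ with $\tau\le\eta^2$, and $\|K_c\|\le\eta^2/\tau$. It is likely that both $\|W^TW-K_c\|\le\eta$ and $\max_i|v_i|^2\le2q$.*

*Proof in case (I).* By Lemma A.1(a), $\|G\|_{(2N)}\le C\eta$ for $G\sim N(0,K)$.

*Step 1: a log-concave envelope.* Define
$$\tilde\ell(\theta)=\sup_{\theta'}\{\ell(\theta')-0.1\|\theta-\theta'\|_*\}\ge\ell(\theta).$$
By concavity of $\ell$, equality holds wherever $\|W\|\le0.1$. Such points exist, so $\tilde\ell$ is finite. It is also concave and $0.1$-Lipschitz in trace norm. Put $\tilde\psi(\phi)=Ee^{\tilde\ell(\theta)}$, which is finite and continuous in $\phi$.

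Let $z$ collect all the $u_i,v_i$. Let $\tilde P_\phi$ have density proportional to $e^{-\Phi}$, where $\Phi(z)=|z|^2/2-\tilde\ell(\theta(z))$. Put $F(x)=\tilde P_\phi(\|W\|\le x)$. We claim that for $x\le0.05$ and $x'=x+0.01$,
$$\tilde E_\phi|v_i|^2\le2q,\qquad F(x)\{1-F(x')\}\le C\eta^2F(x').\tag{A.3}$$

We may assume that $\tilde\ell$ is smooth. Indeed, convolution with a narrow, even, compactly supported kernel preserves concavity and the Lipschitz bound, and changes $\tilde\ell$ by a constant on $\{\|W\|\le0.09\}$. The resulting measures converge to $\tilde P_\phi$ in total variation.

Let $J$ be the Jacobian of $z\mapsto\theta$. This map is bilinear and $\|\nabla\tilde\ell\|\le0.1$. Hence $\nabla^2\Phi\succeq I/2$ everywhere, and $\nabla^2\Phi\succeq I/2+J^TKJ$ where $\|W\|<0.09$. The inequality of Brascamp and Lieb (1976, Theorem 4.1) states that, under a density proportional to $e^{-\Phi}$ with $\nabla^2\Phi\succ0$,
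$$\operatorname{Var}\xi\le E\langle\nabla\xi,(\nabla^2\Phi)^{-1}\nabla\xi\rangle .$$
Applied to coordinates, together with the symmetry $z\mapsto-z$, it gives the first claim.

For the second claim, let $\xi$ be the piecewise linear function of $\|W\|$ that equals one below $x$ and zero above $x'$. For unit vectors $u,v$ we have $\langle uv^T,K(uv^T)\rangle\le\|K_c\|\le\eta^2$. By Cauchy–Schwarz, $\|K\delta\|\le\eta\langle\delta,K\delta\rangle^{1/2}$ for all $\delta$. So the derivative of $\xi$ in a direction $w$ is at most
$$100\|KJw\|\le100\eta\langle w,\nabla^2\Phi\,w\rangle^{1/2}$$
in absolute value, and it vanishes where $\|W\|>x'$. Thus $\operatorname{Var}\xi\le10^4\eta^2F(x')$. Since $\operatorname{Var}\xi\ge F(x)\{1-F(x')\}$, this proves (A.3).

*Step 2: two cutoffs.* Let $G,G'\sim N(0,K)$ be independent. For $a=1,2$ put
$$\chi_a(\theta)=\Pr(\|W-G'\|\le0.03a),\qquad\psi_a(\phi)=E(\chi_ae^\ell).$$
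Shifting $G'$ by $K\delta$ gives
$$(\chi_ae^\ell)(\theta+\delta)=e^{\ell(\theta)}E\big[1\{\|W-G'\|\le0.03a\}\,e^{\langle W+G'+\mathrm i\sqrt2G,\delta\rangle}\big].$$
Hence, for every $\theta$,
$$\|\mathcal D^N(\chi_ae^\ell)\|\le e^\ell\,E(0.06+2\|G'\|+\sqrt2\|G\|)^{2N}\le10^{-2N}e^\ell\le q^{-4}e^{\tilde\ell}.$$
The same formula bounds each derivative of $\chi_ae^\ell$ by a multiple of $e^{|z|^2/20}$. Lemma A.3 with $\omega=1$ and (A.3) now give
$$|\psi_a'(\phi)|\le2q^{-3}\tilde\psi(\phi).\tag{A.4}$$

*Step 3: continuity along the path.* On $\{\|W\|\le0.1\}$, the measure $\tilde P_{\phi_0}$ is proportional to the law reweighted by $e^\ell$. So at $\phi_0$ we have $F(0.01)\ge0.99F(0.02)>0$. By (A.3), $F(0.02)\ge1-C\eta^2$. Therefore $\psi_1(\phi_0)\ge0.99\tilde\psi(\phi_0)$.

At any $\phi$, the inequality $\psi_1\ge\tilde\psi/2$ implies $F(0.04)\ge0.4$. Then (A.3) gives $F(0.05)\ge1-C\eta^2$, and hence $\psi_2\ge0.99\tilde\psi$.

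Consider the largest interval starting at $\phi_0$ on which $\psi_1\ge\tilde\psi/2$. On it, (A.4) gives $|\psi_2'|\le3q^{-3}\psi_2$, so $\tilde\psi\le1.02\,\tilde\psi(\phi_0)$. A second use of (A.4) gives $\psi_1\ge0.98\,\tilde\psi(\phi_0)$. Thus $\psi_1/\tilde\psi>0.9$ on this interval, which by continuity must be all of $[0,\pi/2]$. Finally, $\psi\ge\psi_1\ge0.98\,\tilde\psi(\phi_0)\ge0.98\,\psi(\phi_0)$. ∎

*Proof in case (II).* Put $a=\eta/\sqrt\tau\ge1$ and $\rho=12N\tau$, so that $\rho a^2\le\eta$. Let $\omega=\prod_i\omega_0(|v_i|^2/q)$, where $\omega_0$ is a smooth cutoff equal to one on $[0,2]$ and zero on $[3,\infty)$.

Fix $\phi$ and a value of $V=(v_i)$ in the support of $\omega$. Put $\Sigma_V=\sum_it_iv_iv_i^T$. Then $\operatorname{tr}\Sigma_V\le6Nq$ and $\|K\|\operatorname{tr}\Sigma_V\le\rho$. Let $J$ now be the linear map $(u_i)\mapsto\theta$. Given $V$, the reweighted law of $(u_i)$ is Gaussian with precision $I+J^TKJ$. Its normalizing constant $w(V)=E_ue^\ell$ satisfies
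$$2\log w=\langle J^TW_0,(I+J^TKJ)^{-1}J^TW_0\rangle-\log\det(I+J^TKJ).\tag{A.5}$$

Under this conditional law, $W$ is Gaussian with covariance at most $KJJ^TK\preceq\rho K$. Its mean $\bar W$ solves $\bar W=W_0-K(\bar W\Sigma_V)$, so $\|\bar W-W_0\|\le\rho\|\bar W\|$. Lemma A.1(b) gives
$$\|W^TW-W_0^TW_0\|_{(N)}\le C(\rho\|W_0\|^2+\sqrt\tau\|W_0\|+\eta).\tag{A.6}$$

At $\phi_0$, some such $V$ has $\|W^TW-K_c\|\le\eta$ with conditional probability at least $1/2$. By Markov's inequality, the right side of (A.6), with a larger $C$, then bounds $\|W_0^TW_0-K_c\|$. As $\|K_c\|\le a^2$, this forces $\|W_0\|\le2a$, and then $\|W_0^TW_0-K_c\|\le C\eta$.

Return to an arbitrary $\phi$ and $V$ in the support. For an independent $G\sim N(0,K)$,
$$\mathcal D^je^\ell=e^\ell\,E_G\{(W+\mathrm iG)^T(W+\mathrm iG)\}^j,$$
$$(W+\mathrm iG)^T(W+\mathrm iG)=(W^TW-K_c)-(G^TG-K_c)+\mathrm i(W^TG+G^TW).$$
By (A.6) and Lemma A.1(b), each of the three terms has $\|\cdot\|_{(N)}$-norm at most $C\eta$. Hence $E_u\|\mathcal D^je^\ell\|\le(C\eta)^jw(V)$ for $j\le N$.

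Next, $|J^TW_0|^2=\operatorname{tr}(\Sigma_VW_0^TW_0)$, $\operatorname{tr}(J^TKJ)=\operatorname{tr}(\Sigma_VK_c)$ and $\|J^TKJ\|\le\rho$. So (A.5) gives
$$|2\log w|\le6Nq(C\eta+5\rho a^2)\le q/50 .$$
Put $\psi_\omega=E(\omega e^\ell)$, so that $\psi_\omega\ge e^{-q/100}/2$. The gradient $\nabla_{v_i}\omega$ vanishes unless $|v_i|^2\ge2q$, an event of Gaussian probability at most $e^{-q/8}$. Lemma A.3 yields
$$|\psi_\omega'|\le3q(C\eta)^N\psi_\omega+CNe^{q/100-q/8}\le10^{-3}\psi_\omega .$$
Thus $\psi(\phi)\ge\psi_\omega(\phi)\ge0.99\,\psi_\omega(\phi_0)\ge0.98\,\psi(\phi_0)$. ∎

### A.4 Proof of Theorem 4.3

*Step 1: the term $\sqrt{pq}$.* If $H\preceq I$, adjoin an observation $S''\sim N((I-H)\Theta,I-H)$. The log-likelihood ratio becomes $\langle S+S'',\Theta\rangle-\|\Theta\|_F^2/2$, so $S+S''\sim N(\Theta,I)$ is sufficient. Compare $\Theta=0$ with $\Theta=\sqrt{s/(pq)}\,uv^T$ for uniform sign vectors $u,v$. For $s^2<pq$,
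$$1+\chi^2=E\exp\{s\langle u,u'\rangle\langle v,v'\rangle/(pq)\}\le\{1-s^2/(pq)\}^{-1/2}.$$
Recovery therefore forces $s\ge c\sqrt{pq}$.

*Step 2: rescaling.* Put $t=C_1N^2s/(pq)$ with $C_1$ large, and take $\Theta/\sqrt t$ as the parameter. Then $\operatorname{tr}H\le b:=tB$. The extra hypothesis of the theorem becomes $H\preceq(\tau/q)I$, where $\tau=tq$. We shall prove:

- (i) $b\ge cr/\{N^4\log(p+q)\}$;
- (ii) $\tau b\ge cr/N^4$, if $H\preceq(\tau/q)I$ and $\tau\le\eta^2$.

Claim (i) gives the first assertion of the theorem. Claim (ii) gives $s^2\ge crp^2q/(BN^8)$. If instead $\tau>\eta^2$, then $s\ge cp/N^4$, and multiplying by the first assertion gives $s^2\ge crp^2q/\{B\log^{11}(p+q)\}$. With Step 1, this proves the second assertion.

*Step 3: small ranks.* Compare $0$ with $uv^T$, where $u\sim N(0,I_p)$ and $v$ is a uniform sign vector. This matrix is in the rescaled class with probability $0.99$. For fixed $v$, the likelihood ratio $w$ is given by (A.5) with $W_0=S$, $K=H$ and $Ju=uv^T$. By Lemma A.2,
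$$E_0|J^TS|^2=E_0\operatorname{tr}(J^THJ)=E_0\,v^TH_cv .$$
So the divergence $-E_0\log w$, averaged over $v$, is at most $b/2$. If $H\preceq(\tau/q)I$, then $(I+J^THJ)^{-1}\succeq(1-\tau)I$, and the average is at most $\tau b/2$. Pinsker's inequality gives $b\ge c$ and, in the second case, $\tau b\ge c$. This proves (i) and (ii) for $r\le C_2N^2$. From now on $r>C_2N^2$, with $C_2$ large.

*Step 4: three priors.* Put $R=\lfloor r/(200N)\rfloor$ and $k=\lfloor R/(10^4N)\rfloor$, so that $k\asymp r/N^2$. Form $2N$ groups $(\pm,i)$, $0\le i<N$. Group $(+,i)$ has weight $t_i(\pi/2)$, and group $(-,i)$ has weight $t_i(0)$.

Under prior $h\in\{-1,0,1\}$, group $(\pm,i)$ contains $R\pm h$ independent standard Gaussian pairs $(u,v)$. Let $\Theta$ be the sum of $\sqrt{\text{weight}}\;uv^T$ over all pairs. Only group $(-,0)$ has weight zero, so
$$\operatorname{rank}\Theta=r_0+h,\qquad r_0=(2N-1)R .$$
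There are $2NR\le q/100$ pairs. Outside an event of probability $10^{-5}$, the matrices with columns $u/\sqrt p$ and $v/\sqrt q$ have all singular values in $[1/2,\sqrt2]$. Then $\Theta$ is in the rescaled class. Let $P_h$ denote the joint law under prior $h$.

Suppose that (i) or (ii) fails with a small constant. We are then in one of two cases, with $c'$ as small as we wish:
$$\text{(I)}\ \ b/k\le c'\eta^2/\log(p+q);\qquad\text{(II)}\ \ H\preceq(\tau/q)I,\ \ \tau\le\eta^2,\ \ \tau b/k\le c'\eta^2 .$$

*Step 5: locating the heavily measured directions.* The score $M=S-H\Theta$ is not observable. Adjoin the observation $S'=H\Theta+G'$, where $G'\sim N(0,H)$ given $\Theta$ and the data. The enlarged experiment is quadratic, with operator $2H$ and score $M+G'$. The matrix $A=S-S'=M-G'$ is observable, and $(A,H)$ has the same law as $(M+G',H)$. By Lemma A.2, $E\|A\|_F^2\le2b$. In case (II), also $E\|A^TA-2H_c\|_F^2\le16\tau b$.

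Let $\mathcal V$ be the orthogonal complement of the top $k$ right singular vectors of each of $A$ and $H_c$. In case (I), define $\mathcal U$ likewise from $A^T$ and $H_r$. In case (II), take $\mathcal U=\mathbb R^p$, and make $\mathcal V$ orthogonal also to the top $k$ singular vectors of $A^TA-2H_c$. At most $4k$ directions are removed.

Let $K$ be the compression of $2H$ to $\mathcal U\otimes\mathcal V$, and put $W=\Pi_{\mathcal U}(M+G')\Pi_{\mathcal V}$. Then $\|K_c\|\le2b/k$. In case (I), also $\|K_r\|\le2b/k$.

Although $\mathcal U,\mathcal V$ depend on $G'$, they lie in the subspaces obtained by removing only the directions of $H_r,H_c$. We apply Lemma A.1 to $G'$ on those larger subspaces. In case (I), the identity $M+G'=A+2G'$ gives
$$E\|W\|\le C\sqrt{(b/k)\log(p+q)}\le10^{-5}\eta .$$
In case (II), use
$$(M+G')^T(M+G')=A^TA+2(M^TG'+G'^TM).$$
If $\Pi$ projects onto the column space of $M$, then $\|\Pi_{\mathcal V}M^TG'\|\le(\|A\Pi_{\mathcal V}\|+\|G'\Pi_{\mathcal V}\|)\|\Pi G'\|$. Lemma A.1(b) with $a^2=b/k+\tau$ gives
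$$E\|W^TW-K_c\|\le C(\sqrt{\tau b/k}+\tau)\le10^{-5}\eta .$$

*Step 6: revealing components.* The joint law is the product of the prior and the null law of the enlarged data, reweighted by the likelihood ratio. We may therefore fix the data and change variables under the prior.

Go through an orthonormal basis of $\mathcal V^\perp$. Let $x$ be the current vector, and consider a group with $j$ unrevealed pairs, arranged as the columns of $(U,V)$. Multiply $U$ and $V$ on the right by an orthogonal matrix that depends only on $V^Tx$ and has first column $V^Tx/|V^Tx|$. This leaves $UV^T$ unchanged. Reveal the first pair.

By rotation invariance, the other $j-1$ pairs are independent of the revealed one. They are standard Gaussian in the current subspaces, with $x$ now removed. The law of the revealed pair depends on $j$ only through $|V^Tx|$, which has the chi density $f_j$. Do this in every group, and treat $\mathcal U^\perp$ in the same way. Then reveal further pairs until $1\pm h$ remain in group $(\pm,i)$. The number of revealed pairs does not depend on $h$.

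By log-convexity of the gamma function,
$$\frac{f_{j+1}f_{j-1}}{f_j^2}=\frac{\Gamma(j/2)^2}{\Gamma(\frac{j+1}2)\Gamma(\frac{j-1}2)}\ge1-\frac1{j-1}.$$
There are at most $8Nk$ such factors, each with $j-1\ge R/2$. Their product is at least $0.99$.

The unrevealed part $\theta$ of $\Theta$ has the form (A.2). Its two blocks of weights are at angles $(\pi/2,0)$ for $h=0$, at $(\pi/2,\pi/2)$ for $h=1$, and at $(0,0)$ for $h=-1$. As a function of $\theta$, the likelihood is a common factor times $e^{\ell(\theta)}$, with $\ell$ as in Section A.3. At the true $\theta$, the gradient of $\ell$ is the matrix $W$ of Step 5.

Let $\psi^{(h)}$ be the prior mean of $e^\ell$. Let $\Lambda_h=dP_h/dP_0$ on the record formed by the enlarged data and the revealed pairs. We have shown that
$$\Lambda_1\Lambda_{-1}\ge0.99\,\psi^{(1)}\psi^{(-1)}/(\psi^{(0)})^2.\tag{A.7}$$

*Step 7: conclusion.* Each unrevealed $v_i$ is a combination of the original columns with a unit coefficient vector. Hence $|v_i|^2\le2q$ on the event of Step 4. By Step 5 and Markov's inequality, the event required in Proposition A.4 has $P_0$-probability at least $1-10^{-4}$. So it is likely given the record, for a set of records of $P_0$-probability at least $0.99$.

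For such records, apply Proposition A.4 to each block in turn. This gives $\psi^{(\pm1)}\ge0.98\,\psi^{(0)}$. By (A.7), $\Lambda_1+\Lambda_{-1}\ge2\sqrt{\Lambda_1\Lambda_{-1}}\ge1.9$. Therefore
$$P_1(\hat r=r_0)+P_{-1}(\hat r=r_0)\ge1.9\{P_0(\hat r=r_0)-0.01\}.$$
The left side is at most $0.62$ and the right side exceeds $1.2$. This contradiction proves (i) and (ii). ∎

### A.5 Proof of Theorem 4.2

Put $D=p+q$. We construct a quadratic experiment with parameter $\vartheta=\sqrt n\,\Theta$, with $\operatorname{tr}H\le CB$ and $H\preceq CI$. It reproduces the output of the protocol to within $0.2$ in total variation whenever $\|\vartheta\|_F\le D^2$.

This suffices. If $n\sigma^2\le c\,s^*(B)/\log^7D$, the class in Theorem 4.3 satisfies $\|\vartheta\|_F\le D^2$ and $\|\Theta\|\le1$. After a constant rescaling, that theorem gives a contradiction.

*Step 1: local scores.* The covariates and public coins are ancillary, so we include them in the experiment and condition on them. By (C2) and (C3), with probability $0.99$ every local design has squared norm at most $9c_2m$. Otherwise the experiment observes nothing further.

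Put $\theta=\vartheta/\sqrt L$. Let $\Lambda_k$ be the likelihood ratio of machine $k$ against $\Theta=0$. Let $W_k=-m^{-1/2}\sum_iX_i\{(f'/f)(Y_i)\}^T$, summed over its observations. By (C4),
$$|\log\Lambda_k-\langle W_k,\theta\rangle|\le C\|\theta\|_F^2\quad\text{for all }\theta.\tag{A.8}$$
Since $E_0\Lambda_k=1$, it follows that for $\|\theta\|_F\le1$ and all $\delta$,
$$E_\theta e^{\langle W_k,\delta\rangle}\le e^{C\|\delta\|_F^2+C}.\tag{A.9}$$
Hence $\max_k\|W_k\|_F\le\lambda:=CD\sqrt{\log L}$ with probability $0.99$. Condition on this event. The machines remain independent, and (A.9) still holds.

Put $\epsilon=\lambda D^2/\sqrt L$. By the assumption on $L$, the quantities
$$LB\epsilon^4,\qquad DB\lambda^2\epsilon,\qquad D\lambda^2\sqrt{B/L}\tag{A.10}$$
can be made smaller than any prescribed constant.

*Step 2: simulating one bit.* The probability of a partial transcript is a product of one factor per machine. So the machines are independent given it, and $M_k=E_0(W_k\mid\text{partial transcript})$ changes only when machine $k$ speaks.

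Suppose the next bit equals one with null probability $\alpha$. Then the speaker's $M_k$ moves by $y\Delta$. Here $y=1-\alpha$ or $-\alpha$ according to the bit, and $\Delta$ is determined by the past, with $\|\Delta\|_F\le2\lambda$. The conditional likelihood ratio of the bit is the ratio of the conditional means of $\Lambda_k$ after and before it. By (A.8), it equals
$$1+y\langle\Delta,\theta\rangle+O(\epsilon^2).\tag{A.11}$$

To simulate the bit, observe a Brownian motion with drift $\mu=\langle\Delta,\theta\rangle$ until the time $T$ at which it leaves $(-\alpha,1-\alpha)$. Let $y$ be the exit point. With zero drift, $y$ has the correct law and $E_0(T\mid y)\le1$. The likelihood ratio of $y$ is $E_0(e^{\mu y-\mu^2T/2}\mid y)$, which also has the form (A.11).

The Kullback–Leibler divergence between a true and a simulated bit is thus $O(\epsilon^4)$. By the chain rule and (A.10), the two transcripts are within $0.01$ in total variation. By Girsanov's formula, the simulation has a log-likelihood of the form (4.1) in $\vartheta$, with
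$$S=L^{-1/2}\sum y\Delta,\qquad H=L^{-1}\sum T\,\Delta\otimes\Delta,$$
where the sums run over all bits.

*Step 3: bounding $H$.* At each bit, $LH-\sum_kM_k\otimes M_k$ changes by
$$(T-y^2)\Delta\otimes\Delta-y(M_k\otimes\Delta+\Delta\otimes M_k).$$
By optional stopping, $y$ and $T-y^2$ have conditional means $O(\epsilon)$. Their second moments are bounded. Let $\Xi$ be the sum of these changes divided by $L$. Its expected Hilbert–Schmidt norm is at most $C\lambda^2(B\epsilon+\sqrt{B/L})$. By (A.10), its expected trace norm is at most one. At the end of the protocol,
$$H\preceq\Xi+L^{-1}\sum_kM_k\otimes M_k .$$

The last sum depends only on the transcript, so we may bound it under the true law. Let $M_k'=E_\theta(W_k\mid\text{transcript})$. By (A.8), $\|M_k'-M_k\|_F\le C\lambda\epsilon$. Replacing $M_k$ by $M_k'$ therefore changes the average by at most one in trace norm. Jensen's inequality and (A.9) give
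$$E\Big\|L^{-1}\sum_kM_k'\otimes M_k'\Big\|\le E\Big\|L^{-1}\sum_kW_k\otimes W_k\Big\|\le C+\lambda^2/\sqrt L\le C .$$

Let $I_k$ be the divergence of the conditional law of machine $k$'s data, given the transcript, from its marginal law. The entropy variational formula and (A.9) give $\|M_k'\|_F^2\le C(I_k+1)$. By independence, $\sum_kEI_k$ is the mutual information between the data and the transcript, which is at most $LB$. Hence $L^{-1}\sum_kE\|M_k'\|_F^2\le CB$.

By Markov's inequality, $\operatorname{tr}H<C'B$ and $\|H\|<C'$ with probability at least $0.95$. Stop the Brownian observation as soon as either bound is reached. The stopped experiment is exactly quadratic for every $\vartheta$ and has the required properties. ∎

### A.6 Proofs of the corollaries

*Corollary 4.4.* Adaptive measurements form a quadratic experiment with $H=\sum_jA_j\otimes A_j$. Its trace is at most the number of measurements, so Theorem 4.3 gives the lower bound.

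For the upper bound, project $\Theta$ on both sides onto random subspaces of dimensions $\min(p,Cr)$ and $\min(q,Cr)$. With probability $0.98$, the rank is preserved and the nonzero singular values are at least $c\sigma r/\sqrt{pq}$. Measure each entry $h=\lceil C'pq/(r\sigma^2)\rceil$ times and average. With probability $0.98$, the noise has norm $O(\sqrt{r/h})$, so thresholding recovers the rank. This uses $O(r^2h)=O(rpq/\sigma^2)$ measurements. ∎

*Corollary 4.5.* Divide the sample among $L=\lceil C\{B(p+q)\}^{13}\rceil$ machines, adding fewer than $L$ unused observations to equalize the sizes. The assumption on $n$ implies (C3). In each pass, each machine runs the algorithm on its part and posts the memory state. This is a $B$-bit protocol, and Theorem 4.2 applies. ∎
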